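# An all-or-nothing threshold for clustering many intersecting lines and subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two noisy intersecting lines, the limits of clustering are essentially those of an oracle who knows the lines. We show that this fails when there are many lines or subspaces, and we determine what replaces it. We observe $N\gg K$ noisy points from $K\to\infty$ random $d$-dimensional subspaces of $\mathbb R^D$, where $2\le d<D$ are fixed. The optimal misclassification rate jumps from one to the oracle error at $N=(d-1)K\log K/\Psi$. Here $\Psi=\mathbb E[\Theta\log\Theta]$ for a Poisson shot noise $\Theta$ that describes how the subspaces overlap. A weighted Hough transform attains the oracle error in polynomial time with at most twice as many points, and it reaches the threshold itself whenever the oracle error vanishes. When the oracle error does not vanish, every test that judges a candidate subspace by the points near it loses a constant factor, which we compute exactly.

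## 1 Introduction

In subspace clustering, one observes noisy points from a union of unknown subspaces and must decide which points belong together. Intersections are one obstruction: a point close to two subspaces cannot be labeled reliably even by an oracle who knows them. Alaluusua, Avrachenkov, Vinay Kumar and Leskelä [1] showed that for two lines in the plane this is essentially the only obstruction. Their spectral method, built on nearly collinear triples, matches the oracle's recovery thresholds up to logarithmic factors. They asked how this picture extends to higher-dimensional and more general models dominated by intersections.

We study the setting in which overlaps occur everywhere, because the number of subspaces grows while the dimension stays fixed. A second obstruction then appears. Points from different clusters line up by chance, and these alignments can form an entirely false arrangement that explains the data as well as the true one. We find the sample size at which such arrangements disappear, including its leading constant.

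### 1.1 Statistical model

Fix $2\le d<D$ and let $r=D-d$. Let $\mathbf L=(L_1,\dots,L_K)$ be independent uniform elements of the Grassmannian $\mathcal G$ of $d$-dimensional subspaces of $\mathbb R^D$. We observe
$$X_i=V_i+\sigma Y_i,\qquad i=1,\dots,N.$$
Given $\mathbf L$, the triples $(Z_i,V_i,Y_i)$ are independent. The label $Z_i$ is uniform on $[K]$, the vector $V_i$ is uniform on the unit sphere of $L_{Z_i}$, and $Y_i\sim N(0,I_D)$ is independent of both. The parameters $K$ and $\sigma>0$ are known. This is the fully random model of [2] with Gaussian noise.

Let $m=N/K$. The amount of overlap is measured by the *load*
$$\kappa=\beta K\sigma^r,\qquad \beta=\frac{\Gamma(D/2)}{\pi^{r/2}\Gamma(d/2)}.$$
Seen from a fixed point of the sphere, and in units of $\sigma$, the offsets of the subspaces behave like a Poisson process of intensity $\kappa$ in $\mathbb R^r$.

**Assumption 1.** $K\to\infty$, $m\to\infty$, and $\kappa\to\kappa_0\in[0,\infty]$.

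**Example 1.** For $(d,D)=(2,3)$, the subspaces are lines in the projective plane and $\kappa=K\sigma/2$. Any two lines cross and any two points are collinear, as in [1]. If $\kappa_0>0$, a positive fraction of the data lies within the noise level of a crossing.

### 1.2 Related work

Guarantees for sparse and thresholding-based subspace clustering [2, 3, 4] require small affinities between subspaces. This fails for many subspaces in fixed dimension. A recent analysis of the global $K$-subspaces optimizer [5] needs $N\gtrsim K^2$ and growing dimensions. The sharp threshold in [6] concerns independently corrupted similarity measurements rather than Euclidean data. The scale $K\asymp\sigma^{-r}$ appears in the classification of *known* subspaces [7]. We know of no earlier sharp sample threshold for unknown subspaces in this regime.

The Hough transform [8] and RANSAC [9] score a candidate by the points near it. Likelihood weights for the votes go back to [10]. False peaks are studied in [11, 12], and statistical analyses of the two methods appear in [13, 14]. Our algorithm is of this classical type. What is new is its exact threshold and the comparison with the information-theoretic limit.

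All-or-nothing transitions are known in sparse regression [15] and group testing [16]. Group testing also exhibits a constant-factor gap between statistical and algorithmic thresholds [17], and a similar gap is predicted for planted hypergraph matchings with independent weights [18]. We borrow two ideas from this literature. One is to count competing explanations by their overlap with the truth, as in [19]. The other, from Niles-Weed and Zadik [16], is that a tight recovery result forces impossibility just below it. Those works rely on independent random designs. Here the incidences between points and candidates are fixed by geometry, and Proposition 2 replaces the missing independence.

### 1.3 Contributions

1. We determine the limiting optimal misclassification rate outside a window of relative width $o(1)$ around an explicit threshold (Theorem 1).
2. We give a polynomial-time algorithm that is within a factor two of this threshold, and that is sharp for almost exact recovery (Theorem 2).
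3. We show that the algorithm's threshold is exactly the limit of local tests (Theorem 3). At positive load, these tests are strictly suboptimal.

**Notation.** For subspaces, $\|U-U'\|$ is the operator norm of the difference of their orthogonal projections, and $dU$ is the uniform probability measure on $\mathcal G$. We write $Pf=\int f\,dP$. The vector $W$ is standard normal in $\mathbb R^r$. Its density $\phi$ is also viewed as a function of the radius, and $\omega_r$ is the volume of the unit ball of $\mathbb R^r$. Constants $c,C$ may depend on $d,D,\kappa_0$ and on objects declared fixed. "With high probability" (w.h.p.) means with probability tending to one.

Section 2 states the threshold and Section 3 treats algorithms. Section 4 contains the proofs, with elementary estimates deferred to the appendices.

## 2 Information-theoretic bounds

Let $\mathrm{Ham}^*(\hat{\mathbf Z},\mathbf Z)$ be the Hamming distance minimized over permutations of $[K]$. The *risk* of an estimator $\hat{\mathbf Z}(\mathbf X)\in[K]^N$ is $N^{-1}\mathbb E\,\mathrm{Ham}^*(\hat{\mathbf Z},\mathbf Z)$, and $\mathcal R^*$ is the smallest possible risk. *Almost exact recovery* means that the risk tends to zero.

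Let $\Pi$ be a Poisson process of intensity $\kappa$ on $[0,1]\times\mathbb R^r$, and define the shot noise
$$\Theta_t=\kappa^{-1}\sum_{(s,\xi)\in\Pi,\ s\le t}\phi(\xi),\qquad \mathbb E\Theta_t=t.$$
With $\Lambda(u)=u\log u$, set
$$\Psi(\kappa)=\mathbb E\Lambda(\Theta_1),\qquad N_{\rm info}=\frac{(d-1)K\log K}{\Psi(\kappa)},\qquad \mathcal E(\kappa)=1-\mathbb E e^{-\kappa\omega_r|W|^r}.$$
The number $\mathcal E(\kappa_0)$ is the limiting error of the oracle who knows $\mathbf L$. It satisfies $\mathcal E(0)=0$ and $\mathcal E(\infty)=1$.

**Theorem 1.** Let Assumption 1 hold and fix $\varepsilon\in(0,1)$.

1. In all cases, $\liminf\mathcal R^*\ge\mathcal E(\kappa_0)$.
2. If $\kappa_0<\infty$ and $N\ge(1+\varepsilon)N_{\rm info}$, then $\mathcal R^*\to\mathcal E(\kappa_0)$.
3. If $\kappa_0<\infty$ and $N\le(1-\varepsilon)N_{\rm info}$, then $\mathcal R^*\to1$.

The threshold has a simple interpretation. At constant load, a subspace has about $\sigma^{-dr}\asymp K^d$ distinguishable positions. An unordered arrangement therefore carries about $(d-1)K\log K$ nats, and one observation supplies at most about $\Psi$ nats.

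The subspaces themselves undergo the same transition. Above the threshold, a posterior sample finds almost all of them to accuracy $o(\sigma)$ at positive load. Below it, even a list of $K^{1+o(1)}$ candidates misses almost all of them. See Propositions 3 and 4.

## 3 Algorithms

### 3.1 Weighted voting

Define
$$\Phi(\kappa)=\int_{\mathbb R^r}\Big[(\kappa+\phi)\log\Big(1+\frac\phi\kappa\Big)-\phi\Big],\qquad N_{\rm vote}=\frac{(d-1)K\log K}{\Phi(\kappa)}.$$
The following facts are proved in Appendix A.

**Proposition 1.** The functions $\Phi,\Psi$ are continuous on $(0,\infty)$, and
$$0<\Phi<\Psi\le\min\{2\Phi,\ \log(1+1/\kappa)\}.$$
Both equal $\log(1/\kappa)+O(1)$ as $\kappa\to0$. Moreover,
$$\Psi=\mathbb E\log\big(\Theta_1+\phi(W)/\kappa\big),\qquad \mathbb E\Lambda(\Theta_s+1-s)\le s\Psi\quad(0\le s\le1).\tag{3.1}$$

For $U\in\mathcal G$, let $y_U(x)=\operatorname{dist}(x/|x|,U)/\sigma$. A *profile* is a fixed Lipschitz function $w:[0,\infty)\to[0,\infty)$ with $w(y)\le Ce^{-y}$. We write $w_U=w\circ y_U$.

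Let $\mathcal N\subset\mathcal G$ be a net of mesh $\sigma/\log K$ with at most $C(u\log K/\sigma)^{dr}$ points in each ball of radius $u\ge\sigma$. Grids in the coordinate charts of $\mathcal G$ give such a net. Put
$$M=(1+1/\kappa)\log^3K.$$

> **Algorithm 1.** *Input:* the points $\mathbf X$, the parameters $K,\sigma$, and a profile $w$.
>
> 1. Let $\kappa_{\min}=\exp(-\log K/\sqrt{m\wedge\log K})$. If $\kappa<\kappa_{\min}$, add independent Gaussian noise to raise the load to $\kappa_{\min}$, and update $\sigma,\kappa$.
> 2. Compute the score $T(U)=\sum_iw_U(X_i)$ for all $U\in\mathcal N$.
> 3. For $k=1,\dots,K$, let $\hat L_k$ be a remaining candidate of highest score, and delete all candidates within $2M\sigma$ of it.
> 4. Assign each point to the nearest $\hat L_k$.

Let $\chi_R(y)=\min\{1,(R+1-y)_+\}$. We take $w=\chi_R\log(1+\phi/\kappa_0)$ if $\kappa_0>0$, and $w=\chi_R$ if $\kappa_0=0$.

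**Theorem 2.** Let Assumption 1 hold with $\kappa_0<\infty$, fix $\varepsilon\in(0,1)$, and suppose $N\ge(1+\varepsilon)N_{\rm vote}$. For a sufficiently large fixed $R$, the risk of Algorithm 1 tends to $\mathcal E(\kappa_0)$. Its running time is $NK^{d+o(1)}$.

Theorems 1 and 2 and Proposition 1 give the noise threshold for almost exact recovery.

**Corollary 1.** Let $K,m\to\infty$. Almost exact recovery requires $K\sigma^r\to0$. Under this condition:

- it is achievable in polynomial time if $K\sigma^r\le K^{-(1+\varepsilon)(d-1)/m}$;
- every estimator has risk tending to one if $K\sigma^r\ge K^{-(1-\varepsilon)(d-1)/m}$, although the oracle error tends to zero.

### 3.2 Limits of local tests

A *local test* accepts or rejects a candidate $U$ using only $U$ and the observations with $y_U(X_i)\le\log K$. Thresholded Hough scores and RANSAC consensus counts are examples.

**Theorem 3.** Let Assumption 1 hold with $0<\kappa_0<\infty$, and suppose $N\le(1-\varepsilon)N_{\rm vote}$. If a local test accepts $L_1$ with probability bounded away from zero, then it accepts an independent uniform $U\in\mathcal G$ with probability at least
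$$K^{-(1-\varepsilon)(d-1)-o(1)}.$$

The $\sigma$-neighborhoods of the true subspaces have total measure $O(K^{-(d-1)})$. In expected volume, false acceptances therefore outnumber true ones by a power of $K$. Since $\Phi<\Psi$, this happens in a range of sample sizes where the oracle error is attainable.

**Remark 1 (Scope).** Theorem 3 concerns local tests only. We conjecture, but do not prove, that no polynomial-time algorithm succeeds strictly between the two thresholds. We also do not treat bounded $m$ or the nonuniform latent laws of [1].

## 4 Proofs

Unless stated otherwise, we work under Assumption 1 with
$$\kappa_0<\infty,\qquad \kappa=K^{-o(1)}.\tag{4.1}$$
The proofs of the theorems reduce to this case. Then $M=K^{o(1)}$ and $|\mathcal N|=K^{d+o(1)}$. A ball of radius $O(M\sigma)$ in $\mathcal G$ has measure at most $K^{-d+o(1)}$ and contains at most $K^{o(1)}$ net points. We write $[U]$ for a net point nearest to $U$, and use $|y_U-y_{U'}|\le\|U-U'\|/\sigma$ without comment.

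Let $P_U$ be the law of an observation from the subspace $U$. Given $\mathbf L$, the data are i.i.d. with law $P_{\mathbf L}=K^{-1}\sum_kP_{L_k}$. Put $\mu=\int P_U\,dU$ and $h_U=dP_U/d\mu$. Functions on the unit sphere $\Omega$ are evaluated at $x/|x|$, so $\mu$ integrates them against the uniform measure. Norms $\|\cdot\|_q$ refer to $\mu$. For a profile $w$, let $\langle w\rangle=\int_{\mathbb R^r}w(|y|)\,dy$.

The cluster sizes $N_k$ satisfy $\mathbb E\sum_k|N_k-m|\le K\sqrt m=o(N)$. Consequently,
$$\text{any }o_P(K)\text{ clusters, however chosen, contain }o_P(N)\text{ points.}\tag{4.2}$$

### 4.1 Geometry of a random arrangement

The first lemma is proved in Appendix B.

**Lemma 4.1.** Let $w$ be a profile.

(a) $K\mu w_U=K\int w_U(x)\,dU=\kappa(\langle w\rangle+o(1))$.

(b) With $\theta=\|U-U'\|$,
$$P_{U'}(y_U\le R)\le\frac{C(1+R)\sigma}\theta,\qquad P_{U'}w_U\le\frac{C\sigma}\theta,\qquad K\mu(e^{-y_U-y_{U'}})\le\frac{C\kappa\sigma}\theta.$$

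(c) $\int w_U(x)w_U(x')\,dU\le C\sigma^{2r}/\sin^r\angle(x,x')$.

(d) For fixed $x$, $h_U(x)$ decreases with $y_U(x)$, and $h_U(x)\le C\sigma^{-r}(1+|x|)^{r/2}$. Uniformly for bounded $y_U(x)$ and $\big||x|-1\big|\le\sqrt\sigma$,
$$h_U(x)=(1+o(1))K\phi(y_U(x))/\kappa.$$
Also $\|h_U-K\phi(y_U)/\kappa\|_1\to0$.

(e) Under $P_U$, the variable $y_U$ converges in law to $|W|$. If $w$ is nonincreasing and nonzero and $\eta>0$ is fixed, there is $c_\eta>0$ such that, for large $K$,
$$P_{U'}w_U\le\mathbb Ew(|W|)-c_\eta\quad\text{whenever }\|U-U'\|\ge\eta\sigma.$$

Call $L_k$ *isolated* if no other $L_l$ is within $5M\sigma$ of it. Let $J=\lceil\log K\rceil$, and split $[K]$ into deterministic blocks $\mathcal B_1,\dots,\mathcal B_J$ whose sizes differ by at most one.

**Lemma 4.2.** Fix a profile $w$. The following hold w.h.p.

(a) $L_1$ is isolated, and no ball of radius $5M\sigma$ contains three of the $L_k$.

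(b) Uniformly in $U\in\mathcal N$,
$$\sum_{k:\ \|L_k-U\|>M\sigma}P_{L_k}w_U=\kappa(\langle w\rangle+o(1)).$$

(c) If $\kappa_0>0$, then for all $U\in\mathcal N$ and $j\le J$,
$$\sum_{k\in\mathcal B_j:\ \|L_k-U\|>M\sigma}K\mu(e^{-y_U-y_{L_k}})\le C/J.$$

*Proof.* The failure probabilities in (a) are at most $K^{1-d+o(1)}$ and $K^{3-2d+o(1)}$.

In (b), the terms are independent and at most $C/M\le C\kappa/\log^3K$, by Lemma 4.1(b). Their total mean is $K\mu w_U-O(K^{1-d+o(1)})=\kappa(\langle w\rangle+o(1))$. By Bennett's inequality (A.1), a deviation of $\kappa/\sqrt{\log K}$ has probability at most $2e^{-c\log^2K}$. A union bound over $\mathcal N$ applies.

In (c), the terms are at most $C/\log^3K$ and their total mean is at most $C/J$. The same argument applies. ∎

### 4.2 Scores and labels

Fix a nonincreasing nonzero profile $w$ with score $T$, and put $\tau=\mathbb Ew(|W|)+\kappa\langle w\rangle$. Call $k$ *$\eta$-good* if $L_k$ is isolated, $T([L_k])\ge m(\tau-\eta)$, and
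$$T([L_k])>T(U)\quad\text{for all }U\in\mathcal N\text{ with }\eta\sigma\le\|U-L_k\|\le3M\sigma.$$
This property depends only on $(\mathbf L,\mathbf X)$. Let $T^{\rm far}(U)$ be the contribution to $T(U)$ of the points with $\|L_{Z_i}-U\|>M\sigma$.

**Lemma 4.3.** Let $N\ge N_{\rm info}$. For every fixed $\eta>0$, all but $o_P(K)$ indices are $\eta$-good. Also, $\max_{U\in\mathcal N}T^{\rm far}(U)\le Cm$ w.h.p.

*Proof.* Condition on an arrangement satisfying Lemma 4.2. Then $T^{\rm far}(U)$ is a sum of bounded independent variables with mean $m\kappa(\langle w\rangle+o(1))$. Proposition 1 gives $m\log(1+1/\kappa)\ge\log K$. By (A.1), a deviation of $um$ has probability at most
$$2\exp\big(-cum\log(1+cu/\kappa)\big)\le2K^{-cu\min\{1,cu\}}.$$
Taking $u$ large proves the second claim. Taking $u$ small shows that $T^{\rm far}(U)=m(\kappa\langle w\rangle+o_P(1))$ uniformly over the $K^{o(1)}$ net points within $3M\sigma$ of $L_1$.

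Let $T_1(U)$ be the contribution of cluster 1. The level sets of $w_U$ are defined by quadratic inequalities, so they form a VC class. Since $m\to\infty$, we get $T_1(U)=m(P_{L_1}w_U+o_P(1))$ uniformly in $U$.

As $L_1$ is isolated, $T\le T_1+T^{\rm far}$ within $3M\sigma$ of $L_1$, with equality at $[L_1]$. By Lemma 4.1(e), index 1 is $\eta$-good w.h.p. Symmetry and Markov's inequality finish the proof. ∎

**Lemma 4.4.** Under Assumption 1 alone, $\liminf\mathcal R^*\ge\mathcal E(\kappa_0)$.

*Proof.* Given $(\mathbf L,\mathbf X)$, the labels are independent. Let $p_i$ be the largest conditional probability of a value of $Z_i$.

Consider an estimated cluster $\hat C$. The sizes of its intersections with the true clusters have conditional means at most $\sum_{i\in\hat C}p_i$, and their conditional variances sum to at most $|\hat C|$. The largest intersection thus has conditional mean at most $\sum_{i\in\hat C}p_i+|\hat C|^{1/2}$. Summing over the $K$ estimated clusters gives
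$$\mathcal R^*\ge1-\mathbb Ep_1-m^{-1/2}.$$

By (B.2), the most probable label is that of the nearest subspace. The subspaces $L_l$ with $l\ne Z_1$ are independent of $X_1$. If $\kappa_0<\infty$, then $\sigma\to0$, and (B.1) gives, for each $\eta\ge0$,
$$\mathbb P\Big(\min_{l\ne Z_1}y_{L_l}(X_1)>y_{L_{Z_1}}(X_1)+2\eta\Big)\to\mathbb Ee^{-\kappa_0\omega_r(|W|+2\eta)^r}.\tag{4.3}$$
Taking $\eta=0$ yields $\mathbb Ep_1\to1-\mathcal E(\kappa_0)$.

If $\kappa_0=\infty$, put $\Delta=\operatorname{dist}(X_1/|X_1|,L_{Z_1})$. The ratio $\Delta/(\sigma\wedge1)$ is bounded away from zero in probability. Hence $\mathbb Ep_1\le\mathbb Ee^{-cK\Delta^r}\to0$. ∎

We say that a random list of $K$ net points *locates* $\mathbf L$ if, for every fixed $\eta>0$, all but $o_P(K)$ of the $L_k$ are within $\eta\sigma$ of the list.

**Lemma 4.5.** Let $N\ge N_{\rm info}$. If a list locates $\mathbf L$, then assigning each point to its nearest member has risk at most $\mathcal E(\kappa_0)+o(1)$. The list may depend arbitrarily on the data.

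*Proof.* Fix $R>0$ and $\eta\in(0,1)$. Almost all subspaces are isolated, so we can order the list with $\|\hat L_k-L_k\|\le\eta\sigma$ outside a set $E$ of $o_P(K)$ indices. If a point with $Z_i\notin E$ is mislabeled, one of the following occurs:

1. $y_{L_{Z_i}}(X_i)>R$;
2. $y_{L_l}(X_i)\le y_{L_{Z_i}}(X_i)+2\eta$ for some $l\ne Z_i$;
3. $y_{\hat L_l}(X_i)\le R+1$ for some $l\in E$.

For each $l\in E$, the third event involves points from at most two clusters within $M\sigma$ of $\hat L_l$, by Lemma 4.2(a). It involves at most $Cm$ other points, by Lemma 4.3 with $w=\chi_{R+1}$. By (4.2), the third event and the clusters in $E$ account for $o_P(N)$ points.

Apply Lemma 4.1(e) and (4.3) to the first two events, and let $R\to\infty$ and $\eta\to0$. ∎

### 4.3 Proof of Theorem 2

We have $\kappa_{\min}\to0$, $\kappa_{\min}=K^{-o(1)}$, and $m\log(1/\kappa_{\min})\ge\sqrt m\log K$. After Step 1, therefore, (4.1) holds, $\kappa_0$ is unchanged, and still $N\ge(1+\varepsilon)N_{\rm vote}$. The running time follows from $|\mathcal N|=K^{d+o(1)}$. By Lemmas 4.4 and 4.5, it suffices to prove that under (4.1), Steps 2 and 3 locate $\mathbf L$.

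Call a candidate *high* if $T(U)\ge m(\tau-\eta)$. For $\lambda>0$,
$$\mathbb P(U\text{ is high}\mid\mathbf L)\le\exp\big(-\lambda m(\tau-\eta)+NP_{\mathbf L}(e^{\lambda w_U}-1)\big).\tag{4.4}$$
Suppose that $U$ is more than $M\sigma$ from every $L_k$, and use Lemma 4.2(b).

If $\kappa_0>0$, take $\lambda=1$. The exponent in (4.4) is $-m(\tau-\eta-\kappa_0\langle e^w-1\rangle+o(1))$. The limit of $\tau-\kappa_0\langle e^w-1\rangle$ tends to $\Phi(\kappa_0)$ as $R\to\infty$.

If $\kappa_0=0$, take $\lambda=\log(1/\kappa)$. Then $e^{\lambda w}-1\le w/\kappa$ by convexity, so the exponent is at most $-m\log(1/\kappa)(\mathbb E\chi_R(|W|)-\eta-o(1))$.

In both cases, for large $R$ and small $\eta$, the probability is at most $e^{-(1-\varepsilon/2)m\Phi}$. The conditional expected number of such distant high candidates is at most
$$K^{d-(1-\varepsilon/2)(1+\varepsilon)(d-1)+o(1)}=o(K).$$

Imagine continuing Step 3 until no candidate remains. At most one selected candidate lies within $M\sigma$ of each $L_k$. Hence at most $K+o_P(K)$ selections are high, and they come first.

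If $k$ is $\eta$-good, the selection that deletes $[L_k]$ has score at least $T([L_k])$. It is therefore high and within $\eta\sigma$ of $L_k$. Distinct good indices give distinct selections, so the first $K$ selections miss only $o_P(K)$ of them. Lemma 4.3 completes the proof. ∎

### 4.4 Poisson approximation for all subfamilies

In this subsection and the next, $\kappa_0>0$, and $\Theta$ and $\Psi$ are taken at load $\kappa_0$.

A competing explanation of the data may keep any subfamily of the subspaces and replace the rest. We show that, however the subfamily is chosen, it and its complement look locally like independent Poisson processes. The reason is that averaging over great subspheres smooths functions when $d\ge2$.

Let $\delta=\sigma^{1/(2D^2)}$. Let $Q$ be the averaging operator on $\Omega$ whose kernel $q(x,x')$ is proportional to $(\delta-|x-x'|)_+$. Both $q$ and its Lipschitz constant are at most $C\delta^{-D}\le CK^{1/6}$.

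**Lemma 4.6.** For every profile $w$ and every $u\in L^2(\Omega)$,
$$\int\Big(K\mu\big[(w_U-Qw_U)u\big]\Big)^2dU\le C\delta^{1/(D+1)}\|u\|_2^2.$$

*Proof.* We use the large multiplicity of spherical harmonics, as in the theory of quasirandom groups [20]. Define $\mathsf Ru(U)=K\mu(w_Uu)$. The left side is $\|\mathsf R(I-Q)u\|_{L^2(\mathcal G)}^2$.

The operator $\mathsf R^*\mathsf R$ has a rotation-invariant kernel bounded by $C/\sin^r\angle(x,x')$, by Lemma 4.1(c). Since $r\le D-2$, this kernel is bounded in $L^{1+1/D}$.

Let $\mathsf p_j$ be the zonal harmonic of degree $j$, normalized to equal one at its pole. Then $|\mathsf p_j|\le1$, and $\|\mathsf p_j\|_2^{-2}$ is the dimension of the space of degree-$j$ harmonics. This dimension is at least $j+1$. By the Funk–Hecke formula and Hölder's inequality, the eigenvalue of $\mathsf R^*\mathsf R$ on that space is at most
$$C\|\mathsf p_j\|_{D+1}\le C(j+1)^{-1/(D+1)}.$$
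As a function of the angle, $\mathsf p_j$ is a trigonometric polynomial of degree $j$ bounded by one, so it is $j$-Lipschitz. The corresponding eigenvalue of $I-Q$ is thus at most $C\min\{1,j\delta\}$ in absolute value. Multiply the first bound by the square of the second and maximize over $j$. ∎

Let $q_U(x)$ be the average of $q(x,\cdot)$ over the unit sphere of $U$. Projecting $x'$ onto that sphere moves it by at most $2\sigma y_U(x')$. Hence, for each profile and uniformly in $U$ and $x$,
$$K\,Qw_U(x)=(\kappa_0\langle w\rangle+o(1))\,q_U(x)+O(\sigma\delta^{-D}).\tag{4.5}$$
We have $\int q_U(x)\,dU=1$. Hoeffding's inequality and a polynomial-size net of $\Omega$ show that, w.h.p.,
$$\frac JK\sum_{k\in\mathcal B_j}q_{L_k}(x)=1+o(1)\quad\text{uniformly in }j\text{ and }x.\tag{4.6}$$

Let $\mathcal T$ be a deterministic $\delta$-net, in the supremum norm, of the $C\delta^{-D}$-Lipschitz functions $\Omega\to[0,1]$. Rounding values on a grid of mesh $c\delta^{D+1}$ shows that we can take
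$$\log|\mathcal T|\le C\delta^{-(D+1)(D-1)}\log(1/\delta)\le C\sigma^{-1/2}=o(K).$$
For $S\subset[K]$, let $t_S\in\mathcal T$ be nearest to $1\wedge K^{-1}\sum_{k\notin S}q_{L_k}$. It is the local fraction of subspaces outside $S$. By (4.6), uniformly in $S$,
$$\mu t_S=1-|S|/K+o_P(1).\tag{4.7}$$
With the profile $a=\phi/\kappa_0$, put
$$A_S=\sum_{k\in S}a_{L_k},\qquad B_S=\sum_{k\notin S}a_{L_k}.$$
For a function $F$ of three variables, define $\bar F(t)=\mathbb EF(t,\Theta_{1-t},\Theta_1-\Theta_{1-t})$.

**Proposition 2.** Let $\mathcal V$ be a deterministic family of $e^{O(K)}$ nonnegative functions on $\Omega$ with $\|v\|_2\le J^2$. Fix $C_0$, and call $v\in\mathcal V$ *admissible for $\mathbf L$* if
$$Qv\le C_0,\qquad \max_kK\mu(e^{-y_{L_k}}v)\le C_0.$$
For every fixed continuous $F$ on the compact space $[0,1]\times[0,\infty]^2$,
$$\sup_{S\subset[K]}\ \sup_{v\text{ admissible}}\Big|\mu\Big[\big(F(t_S,A_S,B_S)-\bar F(t_S)\big)v\Big]\Big|=o_P(1).$$

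*Proof.* Admissible functions satisfy $\mu v=\mu Qv\le C_0$. By the Stone–Weierstrass theorem, it suffices to treat $F(t,A,B)=f(t)e^{-\lambda_1A-\lambda_2B}$, with $f$ continuous and $\lambda_1,\lambda_2\ge0$.

Let $\psi_k=1-\exp(-\lambda_1a_{L_k})$ for $k\in S$, and use $\lambda_2$ for $k\notin S$. Define
$$G_k=\prod_{l\le k}(1-\psi_l)(1+Q\psi_l).$$
Write $\ell(\lambda)=\kappa_0\langle1-e^{-\lambda a}\rangle$, so that $\mathbb Ee^{-\lambda\Theta_t}=e^{-t\ell(\lambda)}$. On the event (4.6), equation (4.5) gives, uniformly in $S$ and on $\Omega$,
$$\sum_kQ\psi_k=(1-t_S)\ell(\lambda_1)+t_S\ell(\lambda_2)+o(1),\qquad\max_kQ\psi_k=o(1).$$
Thus $0\le G_k\le C_1$ for a constant $C_1$, and
$$F(t_S,A_S,B_S)=\bar F(t_S)G_K+o(1).$$
With $u=\bar F(t_S)v$, it remains to bound the telescoping sum
$$\mu[(G_K-1)u]=\sum_k\mu[G_{k-1}(Q\psi_k-\psi_k)u]-\sum_k\mu[G_{k-1}\psi_k(Q\psi_k)u].\tag{4.8}$$
Admissibility gives $\mu(\psi_kv)\le C/K$ and $\mu(v\,Q\psi_k)=\mu(\psi_kQv)\le C/K$. So the second sum is $o(1)$, and each term of the first has absolute value at most $C/K$.

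Now fix a deterministic triple $(S,t,v)$ with $t\in\mathcal T$ and $v\in\mathcal V$, and put
$$\xi_k=K\big|\mu[(G_{k-1}\wedge C_1)(Q\psi_k-\psi_k)\bar F(t)v]\big|.$$
The function $G_{k-1}$ depends only on $L_1,\dots,L_{k-1}$. By Lemma 4.6 and Markov's inequality, there is $\gamma>0$ such that, for each fixed $\eta>0$ and large $K$,
$$\mathbb P(\xi_k>\eta\mid L_1,\dots,L_{k-1})\le K^{-\gamma}.$$
It follows that
$$\mathbb P\big(\#\{k:\xi_k>\eta\}\ge\eta K\big)\le2^KK^{-\gamma\eta K}.$$
This survives a union bound over all $e^{O(K)}$ triples. Hence, w.h.p., the first sum in (4.8) is at most $(1+C)\eta$ in absolute value, for all $S$ and all admissible $v$. Since $\eta$ is arbitrary, the proof is complete. ∎

By Lemma 4.1(a) and independence,
$$\mathbb E\Big\|\sum_ke^{-y_{L_k}}\Big\|_2^2\le C.\tag{4.9}$$
For $v=1$, truncation therefore extends Proposition 2 to the unbounded functions $A\,F(t,A,B)$ and $B\,F(t,A,B)$.

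### 4.5 Recovery above the threshold

**Proposition 3.** Let $0<\kappa_0<\infty$ and $N\ge(1+\varepsilon)N_{\rm info}$. Draw $\mathbf L'$ from the posterior law of $\mathbf L$ given $\mathbf X$, conditionally independently of $\mathbf L$. Then $([L'_k])_{k\le K}$ locates $\mathbf L$.

*Proof.* The pair $(\mathbf L',\mathbf X)$ has the same law as $(\mathbf L,\mathbf X)$, so the preceding results apply to both. Define
$$S=\{k:\min_l\|L'_k-L_l\|\le2M\sigma\},\qquad S_0=\{l:\min_k\|L'_k-L_l\|\le2M\sigma\},$$
and let $n=K-|S|$. In this proof, $t_S,A_S,B_S$ are built from $\mathbf L'$. We construct a statistic that is large because the data fit $\mathbf L'$, and small because they fit $\mathbf L$. The two bounds will force $n=o_P(K)$.

*Step 1: nearby subspaces almost coincide.* Join $l$ to $k$ when $\|L_l-L'_k\|\le2M\sigma$. By Lemma 4.2(a), this bipartite graph has degrees at most two w.h.p. Apply Lemma 4.3 to both arrangements, with the same score $T$. All but $o_P(K)$ edges have two $\eta$-good endpoints, and these edges form a matching by isolation.

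Such an edge has length below $2\eta\sigma$. Otherwise, goodness would give both $T([L_l])>T([L'_k])$ and the reverse inequality.

For $\|U-U'\|\le\sigma$, Lemma 4.1(a) gives
$$\|a_U-a_{U'}\|_1\le C\|U-U'\|/(K\sigma).\tag{4.10}$$
Since $\eta$ is arbitrary,
$$|S_0|=|S|+o_P(K),\qquad\Big\|\sum_{l\in S_0}a_{L_l}-A_S\Big\|_1=o_P(1).\tag{4.11}$$

*Step 2: a test function.* Fix $\zeta>0$. For a small fixed $\alpha>0$, let $f(u)=\alpha+\min\{u,1/\alpha\}$ and
$$H(t,A,B)=\frac{f(A+B)}{\mathbb Ef(A+\Theta_t)}.$$
This function is continuous on $[0,1]\times[0,\infty]^2$, Lipschitz in $(A,B)$, and bounded above and away from zero.

Substitute $A=\Theta_{1-t}$ and $B=\Theta_1-\Theta_{1-t}$. Then $\mathbb E[H\mid A]=1$, so
$$\mathbb EH=1,\qquad\mathbb E[AH]=1-t.\tag{4.12}$$
The denominator of $H$ is at most $A+t+\alpha$, and $u\log(u+\alpha)\le\Lambda(u)+\alpha$. By (3.1), for small enough $\alpha$ and all $t\in[0,1]$,
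$$\mathbb E[(A+B)\log H]\ge\mathbb E[\Theta_1\log f(\Theta_1)]-\mathbb E\Lambda(A+t)-\alpha\ge t\Psi-\zeta.\tag{4.13}$$

Define a function on $\Omega$ by
$$g_S=H\Big(t_S,\ \sum_{k\in S}a_{[L'_k]},\ \sum_{k\notin S}a_{[L'_k]}\Big).$$
By (4.10) and boundedness, it is within $o(1)$ of $H_S:=H(t_S,A_S,B_S)$ in $L^2$. By Lemma 4.1(d), the density of $P_{\mathbf L}$ is within $o(1)$ of $\sum_la_{L_l}$ in $L^1$, and likewise for $\mathbf L'$. In view of (4.9), these replacements change the integrals below by $o_P(1)$.

*Step 3: the statistic is large.* Given $\mathbf L'$, the data are i.i.d. from $P_{\mathbf L'}$, and there are at most $2^K$ possible functions $g_S$. Since $K=o(N)$, Hoeffding's inequality applies to all of them at once. Thus
$$\frac1N\sum_i\log g_S(X_i)=\mu[(A_S+B_S)\log H_S]+o_P(1)\ge\frac nK\Psi-\zeta-o_P(1).\tag{4.14}$$
The inequality uses Proposition 2 with $v=1$, followed by (4.13) and (4.7).

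*Step 4: $P_{\mathbf L}g_S=1+o_P(1)$.* Let $\mathcal V$ consist of the functions $J\sum_{U\in\mathcal A}a_U$ of $L^2$ norm at most $J^2$, where $\mathcal A$ is a multiset of at most $\lceil K/J\rceil$ net points. This family is deterministic, and $|\mathcal V|\le(|\mathcal N|+1)^{\lceil K/J\rceil}=e^{O(K)}$. Put
$$v_j=J\sum_{l\in\mathcal B_j\setminus S_0}a_{[L_l]}\le CJ\sum_{l\in\mathcal B_j\setminus S_0}e^{-y_{L_l}}.$$
The following hold w.h.p. for all $j$:

- $v_j\in\mathcal V$, by (4.9).
- $Qv_j\le C$, by (4.5) and (4.6).
- $K\mu(e^{-y_{L'_k}}v_j)\le C$ for every $k$. Indeed, each $L_l$ with $l\notin S_0$ is more than $M\sigma$ from $[L'_k]$, so Lemma 4.2(c) applies.

Hence every $v_j$ is admissible for $\mathbf L'$. By (4.11), Proposition 2, (4.12) and (4.7),
$$\begin{aligned}P_{\mathbf L}g_S&=\mu(A_SH_S)+\frac1J\sum_j\mu(H_Sv_j)+o_P(1)\\&=\mu(1-t_S)+\frac1J\sum_j\mu v_j+o_P(1)\\&=\frac{|S|}K+\frac{K-|S_0|}K+o_P(1)=1+o_P(1).\end{aligned}$$

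*Step 5: the statistic is small.* Given $\mathbf L$, the function $g_S$ is specified by three objects:

- an element of $\mathcal T$;
- a multiset of $K-n$ points among the at most $K^{1+o(1)}$ net points within $3M\sigma$ of $\mathbf L$;
- a multiset of $n$ arbitrary net points.

The first two have $e^{o(K\log K)}$ possibilities. The third has at most $(2e|\mathcal N|/n)^n$, and $(K/n)^n\le e^K$. So $g_S$ belongs to a family $\mathcal F_n$, determined by $\mathbf L$ and $n$, with
$$\log|\mathcal F_n|\le n(d-1)\log K+o(K\log K)$$
uniformly in $n$.

For a fixed positive $g$, Markov's inequality gives
$$\mathbb P\Big(\sum_i\log g(X_i)>N\log P_{\mathbf L}g+u\ \Big|\ \mathbf L\Big)\le e^{-u}.$$
Take $u=\log|\mathcal F_n|+K$, and use a union bound over $0\le n\le K$ and $g\in\mathcal F_n$. With Step 4, this yields
$$\frac1N\sum_i\log g_S(X_i)\le\frac{n(d-1)\log K}N+o_P(1)\le\frac nK\,\frac\Psi{1+\varepsilon}+o_P(1).$$
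Comparing with (4.14) gives $n/K\le\zeta(1+\varepsilon)/(\varepsilon\Psi)+o_P(1)$. Since $\zeta$ is arbitrary, $n=o_P(K)$. Step 1 now proves the proposition. ∎

### 4.6 Impossibility below the threshold

**Proposition 4.** Let $N\le(1-\varepsilon)N_{\rm info}$. If $\mathcal C(\mathbf X)\subset\mathcal N$ always has at most $K^{1+o(1)}$ elements, then $\mathbb P([L_1]\in\mathcal C)\to0$.

*Proof. Step 1: one point carries at most $(1+o(1))\Psi$ nats.* We have
$$I(X_1;\mathbf L)=\mathbb E\log\Big(K^{-1}\sum_kh_{L_k}(X_1)\Big),$$
and by symmetry we may condition on $Z_1=1$. By Lemma 4.1(d), the argument of the logarithm has mean at most $1+C/\kappa$. If $\kappa_0=0$, Jensen's inequality and Proposition 1 suffice.

Let $\kappa_0>0$. The term $k=1$ converges in law to $\phi(W)/\kappa_0$. The remaining sum is within $o_P(1)$ of $\sum_{k\ge2}a_{L_k}(X_1)$. This last variable is independent of $(X_1,L_1)$ by rotation invariance. It converges in law to $\Theta_1$, by Lemma 4.1(a) applied to its Laplace transform. The bounded mean makes the positive part of the logarithm uniformly integrable. Fatou's lemma and (3.1) give the claim.

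*Step 2: the data are close to a structureless sample.* Let
$$\Delta(n)=\mathrm{KL}\big(\mathrm{Law}(X_1,\dots,X_n)\,\|\,\mu^{\otimes n}\big)=nI(X_1;\mathbf L)-I(X_1,\dots,X_n;\mathbf L).$$
Fix $\alpha\in(0,1)$ and take $n_1=\lceil(1+\alpha)N_{\rm info}\rceil$. Some list computed from $n_1$ points locates $\mathbf L$. For $\kappa_0>0$ this is Proposition 3. For $\kappa_0=0$ it follows from Section 4.3, since $\Phi/\Psi\to1$.

The $\sigma$-neighborhood of this list has measure at most $K^{1-d+o(1)}$. By symmetry, it contains $L_1$ w.h.p. Inequality (A.2) and the independence of the $L_k$ give
$$I(X_1,\dots,X_{n_1};\mathbf L)\ge K\,I(X_1,\dots,X_{n_1};L_1)\ge(1-o(1))(d-1)K\log K.$$
By Step 1, $\Delta(n_1)\le(\alpha+o(1))(d-1)K\log K$. Since $\Delta$ is nondecreasing and $\alpha$ is arbitrary,
$$\Delta(\lfloor N_{\rm info}\rfloor)=o(K\log K).$$

*Step 3: the correct entries of $\mathcal C$ cannot predict a new point.* Let $\mathcal A$ be the multiset of those $[L_k]$ that belong to $\mathcal C$. Given $\mathbf X$, it takes at most $\binom{|\mathcal C|+K}K=e^{o(K\log K)}$ values.

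Let $\tilde{\mathbf X}$ consist of $n=\lfloor N_{\rm info}\rfloor-N$ further observations. Relative entropy with respect to a product measure is superadditive, and conditioning increases its average. Together with the chain rule, this gives
$$\begin{aligned}nI(\tilde X_1;\mathcal A)&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde{\mathbf X}\mid\mathbf X,\mathcal A)\,\|\,\mu^{\otimes n}\big)\\&\le\Delta(\lfloor N_{\rm info}\rfloor)+I(\tilde{\mathbf X};\mathcal A\mid\mathbf X)=o(K\log K).\end{aligned}$$
As $n\ge\varepsilon N_{\rm info}-1$, we conclude that
$$I(\tilde X_1;\mathcal A)=o(\Psi).\tag{4.15}$$

*Step 4: there are few correct entries.* Let $s=\mathbb E|\mathcal A|/K=\mathbb P([L_1]\in\mathcal C)$. Put $w=\chi_1$ and $g=\sum_{U\in\mathcal A}w_U$, and let $\bar X\sim\mu$ be independent of everything else.

If $\kappa_0=0$, note that $\mathbb P(g(\tilde X_1)>0)\ge cs$ and $\mathbb P(g(\bar X)>0)\le C\kappa$. By (A.2),
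$$I(\tilde X_1;\mathcal A)\ge cs\log\frac1{C\kappa}-\log2,$$
so (4.15) forces $s\to0$.

If $\kappa_0>0$, Lemmas 4.1(a,e) and 4.2(b) give
$$\mathbb Eg(\bar X)=s\kappa_0\langle w\rangle+o(1),\qquad\mathbb Eg(\tilde X_1)\ge s\big(\kappa_0\langle w\rangle+\mathbb Ew(|W|)\big)-o(1).$$
We have $g(x)\le\#\{k:y_{L_k}(x)\le3\}$. Both variables are thus dominated by one plus a binomial variable of bounded mean, and have bounded second moments. By (4.15) and Pinsker's inequality, their laws are at total variation distance $o(1)$. Their means therefore differ by $o(1)$, and $s\to0$. ∎

### 4.7 Proof of Theorem 1

Part 1 is Lemma 4.4. For $\kappa_0>0$, part 2 follows from Proposition 3 and Lemma 4.5. For $\kappa_0=0$, it follows from Theorem 2, because $N_{\rm vote}/N_{\rm info}\to1$.

For part 3, the conditions $m\to\infty$ and $m\Psi\le(d-1)\log K$ imply (4.1) and $m=O(\log K)$. Fix any estimator. For each estimated cluster of size at most $m\log K$, form the spans of all its $d$-tuples. Let $\mathcal C$ consist of the net points within $M\sigma$ of one of these spans. Then $|\mathcal C|\le K^{1+o(1)}$.

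Fix $\alpha>0$. We claim that, w.h.p., every set of at least $\alpha m$ points of cluster 1 contains a $d$-tuple whose span is within $C_\alpha\sigma$ of $L_1$.

For a large fixed $R$, w.h.p. at most $\alpha m/3$ points of the cluster have $|Y_i|>R$. For a small fixed $b>0$, the VC inequality shows that w.h.p. no hyperplane of $L_1$ has more than $\alpha m/3$ of the cluster's vectors $V_i$ within distance $b$. We can therefore choose $d$ points of the set successively, each with $|Y_i|\le R$ and with $V_i$ at distance at least $b$ from the span of the earlier choices. The least singular value of these vectors $V_i$ is bounded below. Perturbing them by at most $R\sigma$ moves their span by at most $C_\alpha\sigma$, which proves the claim.

Now match the estimated and true clusters optimally. If true cluster $k$ has at least $\alpha m$ correctly labeled points, then one of the following holds:

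- its partner has more than $m\log K$ points;
- the claim fails for cluster $k$;
- $[L_k]\in\mathcal C$.

The first case covers at most $K/\log K$ indices. The others cover $o_P(K)$ indices, by the claim and Proposition 4. By (4.2), at most $\alpha N+o_P(N)$ points are labeled correctly. Letting $\alpha\to0$ proves part 3. ∎

### 4.8 Proof of Theorem 3

Fix $U$, let $\mathcal S=\{x:y_U(x)\le\log K\}$, and put $\pi=\mu(\mathcal S)\le C(\log K)^r/K$. Record the observations in $\mathcal S$ together with their indices. Let $\mathbb P_0$ be the law of this record, and $\mathbb P_1$ its law given $L_1=U$. Let $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_1$ be its laws for i.i.d. samples from $\mu$ and from $(1-1/K)\mu+P_U/K$. All estimates below are uniform in $U$.

Call a record *typical* if it has at most $b_0=(\log K)^{r+2}$ points, each of norm at most 2. Since $N=O(K\log K)$, records are typical w.h.p. under $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_1$.

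At a typical record $x_1,\dots,x_b$ with given indices, the density of $\mathbb P_0$ relative to $\mu^{\otimes b}$ is
$$K^{-b}\sum_{k_1,\dots,k_b}\mathbb E\Big[\prod_{i\le b}h_{L_{k_i}}(x_i)\,\big(1-P_{\mathbf L}(\mathcal S)\big)^{N-b}\Big].$$
Keep only the terms with distinct $k_i$, which are a fraction $1-o(1)$ of all terms. Since $\int h_{U'}(x)\,dU'=1$, each such term is an expectation in which $b$ subspaces have tilted laws with density at most $C\sigma^{-r}$.

A tilted subspace lies within $\sigma^{3/4}$ of $U$ with probability at most $C\sigma^{3dr/4-r}\le C\sigma^{1/2}$. Otherwise it gives $\mathcal S$ mass at most $C\sigma^{1/4}\log K$, by Lemma 4.1(b). The tilted mean of $P_{\mathbf L}(\mathcal S)$ is therefore at most $\pi+o(1/N)$. By Jensen's inequality, the density is at least $(1-o(1))(1-\pi)^{N-b}$. That is,
$$\mathbb P_0\ge(1-o(1))\bar{\mathbb P}_0\quad\text{on typical records.}\tag{4.16}$$
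Under $\mathbb P_1$, condition on the points of cluster 1 and apply the same argument to the other $K-1$ clusters. This shows that $\|\mathbb P_1-\bar{\mathbb P}_1\|_{\rm TV}\to0$.

The log-likelihood ratio between the two full i.i.d. samples is $\sum_i\log(1+g(X_i))$, where $g=(h_U-1)/K$. By Lemma 4.1(d) and (B.1), its mean under the second law is
$$N\mu[\Lambda(1+g)-g]=m(\Phi+o(1)).$$
Here the region outside the range of the pointwise approximation is controlled by $0\le\Lambda(1+g)-g\le g^2$ and the upper bound on $h_U$. The variance is at most $N\mu g^2=O(m)$. The log-likelihood ratio is thus $m(\Phi+o_P(1))$.

Now let $U$ be uniform and regard it as part of the record. If the acceptance event $E$ has $\mathbb P_1(E)\ge c$, then its typical part has $\bar{\mathbb P}_1$-probability at least $c-o(1)$. A change of measure and (4.16) give
$$\mathbb P_0(E)\ge(c-o(1))e^{-m(\Phi+o(1))}\ge K^{-(1-\varepsilon)(d-1)-o(1)}.\qquad∎$$

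## Appendix A. Probabilistic estimates

### A.1 Standard inequalities

Bennett's inequality implies that a sum $S$ of independent $[0,b]$-valued variables with $\mathbb ES\le s$ satisfies
$$\mathbb P(|S-\mathbb ES|\ge u)\le2\exp\Big(-\frac u{2b}\log\Big(1+\frac us\Big)\Big).\tag{A.1}$$
The VC inequality states that, over a class of sets of bounded VC dimension, the empirical frequencies of $n$ i.i.d. observations are uniformly within $O_P(n^{-1/2})$ of their means. The bound does not depend on the sampling law. Finally, data processing gives, for any event $E$,
$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2.\tag{A.2}$$

### A.2 Proof of Proposition 1

Let $a=\phi/\kappa$, and consider the martingale $\bar\Theta_s=\Theta_s+1-s$. For $s<1$, its generator gives
$$\frac d{ds}\mathbb E\Lambda(\bar\Theta_s)=\kappa\int_{\mathbb R^r}\mathbb E\big[(\bar\Theta_s+a)\log(1+a/\bar\Theta_s)-a\big].$$
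The function $u\mapsto(u+a)\log(1+a/u)$ has second derivative $a^2/(u^2(u+a))>0$. The displayed derivative is therefore nondecreasing in $s$. It equals $\Phi>0$ at $s=0$ and exceeds $\Phi$ afterwards. So $s\mapsto\mathbb E\Lambda(\bar\Theta_s)$ is convex, with endpoint values $0$ and $\Psi$. This proves the inequality in (3.1) and $\Phi<\Psi$.

The identity in (3.1) is the Mecke formula. Jensen's inequality then gives
$$\Psi\le\Psi_+:=\int\phi\log(1+\phi/\kappa)\le\log(1+1/\kappa).$$
Since $\log(1+a)\ge2a/(2+a)$, we have $\Phi\ge\Psi_+/2$. Also $\Phi\ge\Psi_+-1$, and $\Psi_+=\log(1/\kappa)+O(1)$ as $\kappa\to0$.

Continuity of $\Phi$ follows by dominated convergence. Continuity of $\Psi$ holds because the law of $\Theta_1$ is weakly continuous in $\kappa$ and has locally bounded second moment. ∎

## Appendix B. Geometric analysis

We prove Lemma 4.1.

(a) The projection of a uniform point of $\Omega$ onto $U^\perp$ has density
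$$\beta(1-|z|^2)^{(d-2)/2},\qquad|z|\le1.\tag{B.1}$$
Rescale by $\sigma$ and use dominated convergence. By rotation invariance, averaging over $U$ gives the same value as averaging over $x$.

(b) Consider either $P_{U'}$ or the probability measure proportional to $e^{-y_{U'}}\mu$. Under both, the direction of $x$ is within $\sigma\Xi$ of a uniform unit vector $V\in U'$, where $\Xi$ is independent of $V$ and $\mathbb E\Xi\le C$. In the first case take $\Xi=2|Y|$. In the second, let $V$ be the normalized projection of $x$ and take $\Xi=2y_{U'}(x)$.

There is a unit vector $e\perp U$ whose projection onto $U'$ has length $\theta$. The event $y_U\le R$ implies $|\langle e,V\rangle|\le(R+\Xi)\sigma$. Since $d\ge2$, we have $\mathbb P(|\langle e,V\rangle|\le u)\le Cu/\theta$. This proves the first bound for both measures. Integrating against $e^{-R}\,dR$ and using (a) gives the other two.

(c) For unit vectors, write $x'=x\cos\theta+e\sin\theta$, where $e\perp x$ is a unit vector. By invariance, we may fix $U$ and let $(x,e)$ be a uniform orthonormal pair. The event $y_U(x)\le R$ has probability at most $C(R\sigma)^r$. On this event, choose $U_x\ni x$ with $\|U_x-U\|\le R\sigma$.

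If also $y_U(x')\le R$, then $e$ is within $3R\sigma/\sin\theta$ of $U_x\cap x^\perp$. This is a nonzero subspace of codimension $r$ in $x^\perp$, so the conditional probability is at most $C(R\sigma/\sin\theta)^r$. Multiply the two bounds and integrate against $e^{-R}\,dR$.

(d) Let $\mathsf b_j(t)$ be the mean of $e^{tv_1}$ over the unit sphere of $\mathbb R^j$. Expanding the Gaussian density gives, for every $\sigma>0$,
$$h_U(x)=\frac{\mathsf b_d\big(|x|\sqrt{1-\sigma^2y_U(x)^2}/\sigma^2\big)}{\mathsf b_D(|x|/\sigma^2)}.\tag{B.2}$$
The function $\mathsf b_j$ is increasing on $[0,\infty)$, and Laplace's method gives
$$\mathsf b_j(t)\sim\frac{\Gamma(j/2)}{2\sqrt\pi}\Big(\frac2t\Big)^{(j-1)/2}e^t\qquad(t\to\infty).$$
This proves the monotonicity, the upper bound and the pointwise approximation.

Both $h_U$ and $K\phi(y_U)/\kappa$ have integral $1+o(1)$. For large $R$, the region $\{y_U\le R,\ \big||x|-1\big|\le\sqrt\sigma\}$ carries all but an arbitrarily small part of $P_U$. The $L^1$ approximation follows.

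(e) Under $P_{U'}$, the variable $\operatorname{dist}(X,U)/\sigma$ has the law of $|W+\rho e_1|$, where $\rho=\operatorname{dist}(V,U)/\sigma$ is independent of $W$. Since $|X|\to1$ in probability, taking $U=U'$ proves the first assertion. For the same reason,
$$P_{U'}w_U=\mathbb Ew(|W+\rho e_1|)+o(1)$$
uniformly in $U,U'$.

If $w$ is nonincreasing and nonzero, the map $s\mapsto\mathbb Ew(|W+se_1|)$ is strictly decreasing on $[0,\infty)$. When $\|U-U'\|\ge\eta\sigma$, the vector $e$ from (b) shows that $\rho\ge\eta/2$ with probability at least $c$. This proves the second assertion. ∎
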